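# A Short Proof of Exponential Convergence for Nash Equilibrium Seeking in N-coalition Non-cooperative Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ye and Hu coupled gradient play with a dynamic average consensus protocol to seek Nash equilibria of N-coalition games. This paper gives one short proof of both of their convergence theorems. The costs are $\mathcal C^2$, the communication graphs are undirected and connected, and the gain is sufficiently small. The first theorem gives local exponential stability of each equilibrium at which the Jacobian of the pseudo-gradient is strictly diagonally dominant with positive definite diagonal blocks. The second gives semi-global exponential convergence when the pseudo-gradient is strongly monotone. The proof uses the fact that the error of the consensus protocol is an exact time derivative. A linear correction of the actions therefore removes it, and an explicit quadratic Lyapunov function gives both theorems. No singular perturbation theorem, converse Lyapunov theorem or convergence result for the protocol is used.

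**Key Words:** Nash equilibrium seeking; interacting coalitions; dynamic average consensus; forwarding; Lyapunov function

## 1 Introduction

Distributed optimization and non-cooperative games meet in the N-coalition game of Ye and Hu [1] (see also [2]). The coalitions compete, and the cost of each is a sum of terms known only to its individual members. In the strategy of [1], the members estimate the gradient of this sum by the consensus protocol of [3] and descend along their estimates with a small gain. Convergence is established there locally under diagonal dominance and semi-globally under strong monotonicity. This paper reproves these two theorems with the same hypotheses and conclusions.

**Related Works:** The proof in [1] follows the singular perturbation method [4, Ch. 11]. The estimator is compared with a steady state that moves with the actions. That steady state is differentiated, and the resulting terms are absorbed in a composite Lyapunov function. The general theorems on low-gain integral control in [5] and on contracting two-time-scale systems in [6] are proved through the same change of variables, and they take stability of the fast and reduced systems as hypotheses. A discrete-time theory based on the moving steady state is given in [7]. The later coalition algorithm of [8] has a different estimator, whose analysis also differentiates the gradients along trajectories.

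Here the actions are shifted instead of the estimator. This is the forwarding idea of Mazenc and Praly [9]. The closest use of it is by Terrand-Jeanne et al. [10, Theorem 2], who treat a linear plant with linear integral feedback, starting from a given Lyapunov function of the plant. The estimator energy used below is modeled on the function that Kia, Cortés and Martínez [11, Eq. (16)] built for a different algorithm. The contributions are as follows.

- For the strategy of [1], the forwarding variable and the estimator energy are found in closed form. Their derivatives are given by two exact identities, which replace the consensus lemmas and the analysis of the moving steady state.
- After the estimator errors are scaled by the gain, the Lyapunov function depends neither on the gain nor on the size of the initial condition. One estimate then proves both theorems, including the semi-global one, whose details are omitted in [1].

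Section 2 describes the game. Section 3 recalls the strategy and states the results. Section 4 tests the gain bound on an example, and Section 5 concludes. The proofs are in Section 6.

**Notations:** $\|\cdot\|$ is the Euclidean norm, $I$ is an identity matrix and $\otimes$ is the Kronecker product. The symbol $\mathrm{diag}\{\cdot\}$ denotes a diagonal or block diagonal matrix, and $[\cdot]_{vec}$ stacks entries in lexicographic order. The Moore–Penrose inverse of $L$ is $L^+$.

## 2 Problem Formulation

There are $N\ge1$ coalitions, and coalition $i$ has $m_i\ge1$ agents. Agent $j$ of coalition $i$ chooses $x_{ij}\in\mathbb R$ and knows a function $f_{ij}$ of $\mathbf x=[x_{ij}]_{vec}$. Coalition $i$ controls $\mathbf x_i=[x_{i1},\dots,x_{im_i}]^T$ and has the cost

$$f_i(\mathbf x)=\sum_{j=1}^{m_i}f_{ij}(\mathbf x).$$

A point $\mathbf x^*$ is a Nash equilibrium if no coalition can lower its cost by changing only its own actions. As in [1], such a point is assumed to exist. The pseudo-gradient

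$$\mathcal P(\mathbf x)=\left[\frac{\partial f_i(\mathbf x)}{\partial x_{ij}}\right]_{vec}$$

vanishes at every Nash equilibrium, because the actions are unconstrained. The agents of coalition $i$ communicate over a graph $\mathcal G_i$ with adjacency entries $a_i^{jl}$ and Laplacian $L_i$.

**Assumption 1** *Every $\mathcal G_i$ is undirected and connected.*

**Assumption 2** *Every $f_{ij}$ is of class $\mathcal C^2$.*

## 3 Nash Equilibrium Seeking for N-coalition Non-cooperative Games

### 3.1 The Seeking Strategy

Fix constants $\bar k_{ij}>0$ and let $\delta>0$ be the gain. The strategy of [1] is

$$\begin{aligned}
\dot x_{ij}&=-\delta\bar k_{ij}\,g_{ijj},\\
\dot g_{ijk}&=-g_{ijk}-\sum_{l}a_i^{jl}(g_{ijk}-g_{ilk})-\sum_{l}a_i^{jl}(z_{ijk}-z_{ilk})+\frac{\partial f_{ij}(\mathbf x)}{\partial x_{ik}},\\
\dot z_{ijk}&=\sum_{l}a_i^{jl}(g_{ijk}-g_{ilk}),
\end{aligned}\tag{1}$$

where $j,k,l$ range over $\{1,\dots,m_i\}$. Put $g=[g_{ijk}]_{vec}$, $z=[z_{ijk}]_{vec}$ and $p(\mathbf x)=[\partial f_{ij}(\mathbf x)/\partial x_{ik}]_{vec}$. Define the matrices $L$, $C$ and $D$ by

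$$L=\mathrm{diag}\{L_i\otimes I_{m_i}\},\qquad Cg=[\bar k_{ij}g_{ijj}]_{vec},\qquad D=\mathrm{diag}\{\bar k_{ij}/m_i\}.$$

By Assumption 1, $L$ is symmetric positive semidefinite, and its kernel consists of the vectors whose entries do not depend on $j$. The orthogonal projection $\Pi$ onto this kernel averages over $j$. Hence

$$\Pi L=L\Pi=0,\qquad L^+L=I-\Pi,\qquad C\Pi\,p(\mathbf x)=D\mathcal P(\mathbf x).\tag{2}$$

The component $\Pi z$ is constant and does not affect the other variables. As in [1], it is discarded by setting $y=U^Tz$, where the columns of $U$ form an orthonormal basis of the range of $L$. Thus $U^TU=I$ and $UU^T=I-\Pi$, and (1) becomes

$$\dot{\mathbf x}=-\delta Cg,\qquad \dot g=-g-Lg-LUy+p(\mathbf x),\qquad \dot y=U^TLg.\tag{3}$$

This is the system (4), (7) of [1]. Its state is denoted by $\xi=(\mathbf x,g,y)$.

For fixed $\mathbf x$, the equation $\dot y=0$ means $Lg=0$. The equation $\dot g=0$ then splits $p(\mathbf x)$ into $g$, in the kernel of $L$, and $LUy$, in its range. The estimator therefore has the unique steady state

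$$g^q(\mathbf x)=\Pi p(\mathbf x),\qquad y^q(\mathbf x)=U^TL^+p(\mathbf x).$$

If $\mathcal P(\mathbf x^*)=0$, then $Cg^q(\mathbf x^*)=0$ by (2). So $\xi^*=(\mathbf x^*,g^q(\mathbf x^*),y^q(\mathbf x^*))$ is an equilibrium of (3).

### 3.2 Discussions on the Proof

The actions would follow exact gradient play if $g$ were equal to $\Pi p(\mathbf x)$. By (1) and (2), the discrepancy is a time derivative:

$$g-\Pi p(\mathbf x)=\frac{d}{dt}\left(L^+z-\Pi g\right).$$

It can therefore be absorbed into the action variable and need not be estimated.

To do so, measure all errors from the fixed point $\xi^*$, and scale those of the estimator by $\delta$:

$$e=\mathbf x-\mathbf x^*,\qquad v=\delta\big(g-g^q(\mathbf x^*)\big),\qquad w=\delta U\big(y-y^q(\mathbf x^*)\big).$$

With $\tilde p=p(\mathbf x)-p(\mathbf x^*)$, the system (3) reads

$$\dot e=-Cv,\qquad \dot v=-v-Lv-Lw+\delta\tilde p,\qquad \dot w=Lv,\tag{4}$$

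and $\Pi w=0$. The gain now appears only in the forcing term. Define the corrected action and the estimator energy by

$$u=e+C(L^+w-\Pi v),\qquad E=\tfrac12\left(\|v+w\|^2+\|w\|^2+w^TL^+w\right).\tag{5}$$

The Lyapunov function will be $\frac12u^TRu+E$, where only the matrix $R$ differs between the two theorems.

### 3.3 Convergence Results

The first lemma contains the two identities.

**Lemma 1** *Let Assumptions 1–2 hold and let $\mathcal P(\mathbf x^*)=0$. Along every solution of (3),*

$$\dot u=-\delta C\Pi\tilde p=-\delta D\mathcal P(\mathbf x),\tag{6}$$

$$\dot E=-\|v\|^2-w^TLw+\delta(v+w)^T\tilde p.\tag{7}$$

**Proof:** See Section 6.2. □

The second lemma turns them into an exponential bound.

**Lemma 2** *Let Assumptions 1–2 hold, let $\mathcal P(\mathbf x^*)=0$, and let $R$ be symmetric positive definite. There are constants $c>0$ and $\kappa\ge1$, depending only on $L$, $C$ and $R$, with the following property. Suppose that $r,\mu,\ell>0$ satisfy*

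$$e^TRD\mathcal P(\mathbf x)\ge\mu\|e\|^2\quad\text{and}\quad\|\tilde p\|\le\ell\|e\|\qquad\text{whenever }\|e\|\le r.\tag{8}$$

*Put $\delta^*=\min\{1,\mu/(c\ell)^2\}$. Then there is $\gamma>0$ such that, for all $\delta\in(0,\delta^*)$, every solution of (3) with $\|\xi(0)-\xi^*\|<r/\kappa$ exists for all $t\ge0$ and satisfies*

$$\|\xi(t)-\xi^*\|\le\frac{\kappa}{\delta}\exp(-\gamma\delta t)\,\|\xi(0)-\xi^*\|.\tag{9}$$

**Proof:** See Section 6.3. □

Since $p$ is $\mathcal C^1$, the second inequality in (8) holds on every ball for some $\ell$. Only the first has to be checked. The local theorem obtains it from two conditions at the equilibrium.

**Assumption 3** *The point $\mathbf x^*$ is an isolated Nash equilibrium, $\mathcal P(\mathbf x^*)=0$, and each $\frac{\partial^2f_i}{\partial\mathbf x_i^2}(\mathbf x^*)$ is positive definite.*

**Assumption 4** *The Jacobian $B$ of $\mathcal P$ at $\mathbf x^*$ is strictly diagonally dominant.*

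**Theorem 1** ([1, Theorem 1]) *Let Assumptions 1–2 hold, and let $\mathbf x^*$ satisfy Assumptions 3–4. There is $\delta^*>0$ such that $\xi^*$ is an exponentially stable equilibrium of (3) for every $\delta\in(0,\delta^*)$.*

**Proof:** See Section 6.4. □

The non-local theorem uses a global condition instead.

**Assumption 5** *Each $f_i$ is convex in $\mathbf x_i$, and there is $m>0$ with $(\mathbf x-\mathbf x')^T(\mathcal P(\mathbf x)-\mathcal P(\mathbf x'))\ge m\|\mathbf x-\mathbf x'\|^2$ for all $\mathbf x,\mathbf x'$.*

**Theorem 2** ([1, Theorem 2]) *Let Assumptions 1, 2 and 5 hold, and let $\mathbf x^*$ be the Nash equilibrium. For every $\Delta>0$ there is $\delta^*(\Delta)>0$ such that, for all $\delta\in(0,\delta^*(\Delta))$, every solution of (3) with $\|\xi(0)\|<\Delta$ converges exponentially to $\xi^*$.*

**Proof:** See Section 6.5. □

**Remark 1** *Since $z(t)=Uy(t)+\Pi z(0)$, the variable $z$ in (1) converges at the same rate. If $p$ is globally Lipschitz, one $\ell$ serves for every $r$. The threshold in Theorem 2 is then independent of $\Delta$, and convergence is global.*

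**Remark 2** *The theorems allow the prefactor in (9) to depend on $\delta$, but the proof in [1] gives one that does not. This also follows here. By (7), (8) and Young's inequality, $\dot E\le-2\nu E+c'\delta^2\|e\|^2$, with $\nu,c'>0$ independent of $\delta$. Decrease $\gamma$ so that $2\gamma\le\nu$, and insert the bound on $\|e\|$ from (11) below. Integration gives*

$$\exp(2\gamma\delta t)E(t)\le E(0)+\nu^{-1}c'\kappa^2\delta^2\|\xi(0)-\xi^*\|^2.$$

*Now $E/\delta^2$ is a fixed positive definite quadratic form in the unscaled estimator errors. Together with (11), this gives (9) with a prefactor independent of $\delta$.*

## 4 An Example

The following game shows that the factor $\ell^{-2}$ in the threshold of Lemma 2 has the right order. Take two coalitions, each made of two agents joined by an edge. Let $\bar k_{ij}=2$, so that $D=I$. For $\omega\ge1$ and $j=1,2$, put

$$f_{1j}=\tfrac14\|\mathbf x_1\|^2+\tfrac\omega2\mathbf x_1^T\mathbf x_2,\qquad f_{2j}=\tfrac14\|\mathbf x_2\|^2-\tfrac\omega2\mathbf x_1^T\mathbf x_2.$$

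Then $\mathcal P(\mathbf x)=(\mathbf x_1+\omega\mathbf x_2,\ \mathbf x_2-\omega\mathbf x_1)$ and $\xi^*=0$. Condition (8) holds for every $r$ with $R=I$, $\mu=1$ and $\ell^2=(1+\omega^2)/2$. Lemma 2 gives global exponential convergence for

$$0<\delta<\min\left\{1,\frac{2}{c^2(1+\omega^2)}\right\},$$

where $c$ does not depend on $\omega$.

On the other hand, take $\delta=\omega^{-2}$ and any $h\in\mathbb R^2$. Substitution shows that

$$\mathbf x_1=h\cos(t/\omega),\qquad \mathbf x_2=h\sin(t/\omega),\qquad g_{ijk}=-\frac{\dot x_{ik}}{2\delta},\qquad y=0$$

solves (3). These periodic solutions come arbitrarily close to $\xi^*$, so no valid threshold exceeds $\omega^{-2}$.

## 5 Conclusion

The local and semi-global theorems of [1] have been derived, under their original assumptions, from the identities (6) and (7). The first removes the estimation error from the motion of the actions, and the second gives the dissipation of the estimator. The game enters only through condition (8).

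## 6 Appendix

### 6.1 Preliminaries

Two textbook facts about a real square matrix $A$ are used, and only for Theorem 1.

- **Gershgorin's theorem** [12, Theorem 6.1.1]. Every eigenvalue $\lambda$ of $A$ satisfies $|\lambda-A_{kk}|\le\sum_{l\ne k}|A_{kl}|$ for some $k$.
- **Lyapunov's equation** [4, Theorem 4.6]. If all eigenvalues of $A$ have positive real part, then $RA+A^TR=2I$ has a symmetric positive definite solution $R$.

### 6.2 Proof of Lemma 1

By (2) and (4), $L^+\dot w=(I-\Pi)v$ and $\Pi\dot v=-\Pi v+\delta\Pi\tilde p$. Hence

$$\dot u=-Cv+C\big((I-\Pi)v+\Pi v-\delta\Pi\tilde p\big)=-\delta C\Pi\tilde p.$$

Moreover, $C\Pi\tilde p=D\mathcal P(\mathbf x)$ by (2) and $\mathcal P(\mathbf x^*)=0$. This proves (6).

Next, $\dot v+\dot w=-v-Lw+\delta\tilde p$. Also $w^TL^+\dot w=w^Tv$, because $\Pi w=0$. Therefore

$$\dot E=(v+w)^T(-v-Lw+\delta\tilde p)+w^TLv+w^Tv.$$

The terms $w^TLv$ and $w^Tv$ cancel on expanding the product, which leaves (7). □

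### 6.3 Proof of Lemma 2

On the space of $\chi=(e,v,w)$ with $\Pi w=0$, define

$$V=\tfrac12u^TRu+E,\qquad s^2=\|v\|^2+w^TLw.$$

The quadratic form $V$ depends only on $L$, $C$ and $R$. It is positive definite, since $V=0$ forces $w=0$, $v=0$ and $e=u=0$ in turn. Let $\kappa^2$ be the ratio of its largest to its smallest value on the unit sphere. Since $L$ is positive definite on its range, $s$ is a norm of $(v,w)$.

Lemma 1 and (5) give

$$\dot V=-\delta\,e^TRD\mathcal P(\mathbf x)-s^2+\delta\Big[(v+w)^T\tilde p-(L^+w-\Pi v)^TC^TRC\Pi\tilde p\Big].$$

The bracket is bilinear in $(v,w)$ and $\tilde p$. It is thus at most $cs\|\tilde p\|$ for some $c>0$ depending only on $L$, $C$ and $R$.

Let $0<\delta<\delta^*$ and $\|e\|\le r$. By (8) and Young's inequality,

$$\dot V\le-\delta\mu\|e\|^2-s^2+\delta c\ell s\|e\|\le-\delta\Big(\mu-\frac{\delta c^2\ell^2}{2}\Big)\|e\|^2-\frac{s^2}{2}\le-\frac\delta2\big(\mu\|e\|^2+s^2\big).\tag{10}$$

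The form $\mu\|e\|^2+s^2$ is positive definite, so it is at least $4\gamma V$ for some $\gamma>0$ independent of $\delta$. Thus $\dot V\le-2\gamma\delta V$ as long as $\|e\|\le r$.

Since $\delta<1$, we have $\delta\|\xi-\xi^*\|\le\|\chi\|\le\|\xi-\xi^*\|$. Suppose that $\|\xi(0)-\xi^*\|<r/\kappa$. Then $\|e(0)\|<r$, and up to the first time at which $\|e\|=r$,

$$\|e(t)\|\le\|\chi(t)\|\le\kappa\exp(-\gamma\delta t)\|\xi(0)-\xi^*\|<r.\tag{11}$$

Hence there is no such time. The solution is bounded, so it exists for all $t\ge0$, and (11) gives (9). □

### 6.4 Proof of Theorem 1

By Assumptions 3–4, $B$ is strictly diagonally dominant with positive diagonal, and so is $DB$. By Gershgorin's theorem, the eigenvalues of $DB$ have positive real part. (If dominance is understood by columns, apply the theorem to $(BD)^T$, which has the same eigenvalues.)

Choose a symmetric positive definite $R$ with $RDB+(DB)^TR=2I$. Since $\mathcal P(\mathbf x)=Be+o(\|e\|)$,

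$$e^TRD\mathcal P(\mathbf x)=\|e\|^2+o(\|e\|^2).$$

So (8) holds with $\mu=1/2$, a small $r$ and some $\ell$. The bound (9) of Lemma 2 is the asserted exponential stability. □

### 6.5 Proof of Theorem 2

Take $R=D^{-1}$. Assumption 5 and $\mathcal P(\mathbf x^*)=0$ give

$$e^TRD\mathcal P(\mathbf x)=e^T\mathcal P(\mathbf x)\ge m\|e\|^2$$

for every $\mathbf x$. In particular, the Nash equilibrium is unique.

The constant $\kappa$ of Lemma 2 does not depend on $r$, so we may take $r=\kappa(\Delta+\|\xi^*\|)$. Then (8) holds with $\mu=m$ and some $\ell=\ell(\Delta)$, and $\|\xi(0)\|<\Delta$ implies $\|\xi(0)-\xi^*\|<r/\kappa$. Lemma 2 gives (9) for all $\delta\in(0,\delta^*(\Delta))$, where $\delta^*(\Delta)=\min\{1,m/(c\ell(\Delta))^2\}$. □
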